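\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Sharp Deviation Bounds for MEV Sharing\\ with Dynamic Extraction Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic MEV sharing adjusts the fraction of Maximal Extractable Value (MEV) kept by block producers so as to hold the ratio of user to producer participation near a target $w$. Braga et al.\ bounded its deviation from the target for Beta-distributed tolerances. We show that their bound improves on the trivial one only when the dynamics converge, and we replace it with sharp bounds that cover the chaotic regime. Under their liveness condition, we determine the exact worst-case asymptotic deviation over continuous tolerance distributions with a given unique equilibrium rate and a given bound on steepness. For update intensities $\eta$ with $\eta\max\{1,w\}<1$, we find in closed form the worst time-average deviation when steepness and equilibrium are unrestricted. For fixed $w$ and a fixed equilibrium rate other than $1/2$, we compute the worst time average up to $o(\eta^2)$ as $\eta\to0$. Its second-order coefficient contains an extra term when $w$ is a fraction with sufficiently small numerator and denominator.
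\end{abstract}

\section{Introduction}

A block producer can profit from choosing and ordering the transactions in a block. This profit, known as \emph{Maximal Extractable Value} (MEV) \cite{Daian}, comes largely from users. A protocol that can refund part of it faces a trade-off: users leave if the refund is too small, and producers leave if it is too large.

Braga, Chionas, Krysta, Leonardos, Piliouras and Ventre \cite{Braga} proposed to settle the split by feedback, in the manner of Ethereum's EIP-1559. Producers keep a fraction $\la_t$ of the MEV. The protocol observes the deviation $\Delta(\la_t)\in[-w,1]$ from a target participation ratio $w$ and corrects $\la_t$ with intensity $\eta$. The deviation vanishes at an equilibrium rate $\la^*$, but the dynamics may be chaotic and never reach it. The performance guarantee of \cite{Braga} is its Bounded Deviations theorem (Theorem~5 there). If the tolerances of users and producers have Beta densities $f,g$, and the attracting range $[\la^*-\eta w/4,\la^*+\eta/4]$ lies in $(0,1)$, then within that range
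\begin{equation}\label{eq:old}
|\Delta(\la_t)|\le \frac{\eta(1+w)}{4}\,L_0,\qquad L_0=\max f+w\max g,
\end{equation}
with the maxima taken over the same range. Time averages of the deviation, and markets that change over time, are examined there by simulation. We are not aware of a later improvement of \eqref{eq:old}.

\paragraph*{Our Approach: worst-case markets}
We keep the mechanism unchanged and optimise over the tolerance distributions, which the designer does not know. Each guarantee is matched by markets that attain it or come arbitrarily close. In place of $L_0$ we use any constant $L$ with $|\Delta(\la)|\le L|\la-\la^*|$ on an attracting range, and we put $\kappa=\eta L\la^*(1-\la^*)$.

\paragraph*{Our Results}
We address two questions:
\begin{enumerate}
\item how large can the deviation in a single block be in the long run, and
\item how much of it survives averaging over time?
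\end{enumerate}
Throughout, the distributions are continuous, the equilibrium is unique, and the liveness condition of \cite{Braga} holds. These assumptions are weaker than those of \eqref{eq:old}.

Theorem~\ref{thm:exact} answers the first question exactly, for every $\eta,w,\la^*$ and $L$ in this setting. The worst asymptotic deviation is zero if and only if $\kappa\le2$. It follows that the right-hand side of \eqref{eq:old} exceeds twice the trivial bound whenever the dynamics fail to converge. For $\kappa>2+3\eta\max\{1,w\}$ the worst deviation has a closed form, and a market with uniform tolerances attains it from almost every starting point.

For the second question no steepness bound is needed. If $\eta\max\{1,w\}<1$, all limit points of the average deviation lie in
\begin{equation}\label{eq:r}
\Big[\frac{r_--w}{1+r_-},\ \frac{r_+-w}{1+r_+}\Big],\qquad
r_-=\frac{\ln(1+\eta w)}{-\ln(1-\eta)},\quad r_+=\frac{-\ln(1-\eta w)}{\ln(1+\eta)},
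\end{equation}
and neither endpoint can be improved (Theorem~\ref{thm:average}). If $w$ and $\la^*<1/2$ are fixed and $\eta\to0$, the worst average is
\[
\frac{(1-2\la^*)w}{2}\,\eta+\Big(\frac{w(w-1)}{12}+\frac{w(w+1)}{4}R\Big)\eta^2+o(\eta^2).
\]
Here $R=0$ for irrational $w$, while for $w=p/q$ in lowest terms
\begin{equation}\label{eq:R}
R=\max\Big\{0,\ \frac{2\la^*(1-\la^*)}{p+q}-(1-2\la^*)^2\Big\}.
\end{equation}
The case $\la^*>1/2$ is symmetric (Theorem~\ref{thm:second}).

\paragraph*{Technical overview and related work}
For single blocks we compare every market with the steepest one. This follows the ideas of Coppel's two-cycle criterion \cite{Coppel}, Cull's enveloping \cite{Cull}, and attracting intervals for delay equations \cite{LizRost}. When $\Delta$ is linear, the update is the cubic imitation map of Falniowski and Mertikopoulos \cite{FM}, who found the threshold $\kappa=2$ for that map. Our main task in this part is to show that the comparison loses nothing.

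The closest result on averages is due to Leonardos, Reijsbergen, Monnot and Piliouras \cite{Leonardos}. They bound the average block size of EIP-1559 by telescoping a logarithm and estimating it by a chord. We adapt their argument to obtain the bounds \eqref{eq:r}, and for $w=1$ our upper endpoint is their constant. We then construct attracting cycles that prove sharpness.

That argument does not give the worst case at a fixed $\la^*$, where the effect of an update also depends on the current rate. Here we use that the extremal dynamics are close to a circle rotation. Bielawski et al.\ \cite{Bielawski} used such a resemblance to find attracting cycles of a related family at rational parameters. We bound the average along \emph{all} orbits of all markets by adding suitable telescoping terms. This device comes from ergodic optimization \cite{Jenkinson}, where optimisers that lock to rational rotations are also familiar.

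\paragraph*{Outline}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:evolution} treats convergence and chaos. Section~\ref{sec:performance} contains the main results, and Section~\ref{sec:robust} extends the average bounds to changing markets. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss consequences and open cases. The two longest proofs are in Appendix~\ref{app}.

\section{Model}\label{sec:model}

Fix a target $w>0$ and an intensity $\eta>0$, and let $W=\max\{1,w\}$. The tolerances of users and producers have continuous distribution functions $F,G$ on $[0,1]$, with $F(0)=G(0)=0$ and $F(1)=G(1)=1$. At extraction rate $\la$, a fraction $\bar F(\la)=1-F(\la)$ of users and a fraction $G(\la)$ of producers participate. The \emph{target function} is
\[
\Delta(\la)=\bar F(\la)-wG(\la).
\]
We call $(F,G)$ a \emph{market} if $\Delta$ has a unique zero $\la^*$. In proofs we write $c=\la^*$. A market is \emph{regular} if $F,G$ have positive continuous densities. Every continuous nonincreasing $\Delta$ with $\Delta(0)=1$, $\Delta(1)=-w$ and a unique zero comes from a market, namely $F=G=(1-\Delta)/(1+w)$. We therefore specify markets by their target functions.

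With $v(\la)=\la(1-\la)$, the mechanism of \cite{Braga} is
\begin{equation}\label{eq:dyn}
\la_{t+1}=h(\la_t),\qquad h(\la)=\la+\eta\,v(\la)\Delta(\la),\qquad \la_0\in(0,1).\tag{$\la$-MEV}
\end{equation}
We always assume the market-liveness condition of \cite[Theorem~1]{Braga},
\begin{equation}\label{eq:live}
\eta\la^*<1\qquad\text{and}\qquad \eta w(1-\la^*)<1.\tag{LV}
\end{equation}
It holds in every market if $\eta W<1$. It also follows from the hypotheses of \eqref{eq:old}, which bound both products strictly by $4v(\la^*)\le1$.

We use the following conventions.
\begin{itemize}
\item \emph{Single updates.} Let $h_d(\la)=\la+\eta d\,v(\la)$. A pair $(\la,d)\in(0,1)\times[-w,1]$ is \emph{admissible} if $d(\la^*-\la)\ge0$. A sequence of admissible pairs with $\la_{t+1}=h_{d_t}(\la_t)$ is an \emph{admissible sequence}. Every orbit gives one, with $d_t=\Delta(\la_t)$.
\item \emph{Prescribed moves.} The deviation that moves $\la$ to $\mu\in(0,1)$ is
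\[
\delta(\la,\mu)=\frac{\mu-\la}{\eta v(\la)}=\frac1\eta\Big(\frac{\mu}{\la}-\frac{1-\mu}{1-\la}\Big).
\]
It decreases in $\la$.
\item \emph{Logit coordinate.} Let $\ell(\la)=\ln\frac{\la}{1-\la}$. The \emph{logit slope} of a map $h$ is its derivative in this coordinate, $h'(\la)v(\la)/v(h(\la))$.
\item \emph{Reflection.} Replacing $(\la,\Delta,\eta,w)$ by $(1-\la,-\Delta/w,\eta w,1/w)$ exchanges users and producers. It preserves \eqref{eq:dyn} and \eqref{eq:live}.
\end{itemize}

\section{Evolution of the Extraction Rates}\label{sec:evolution}

We begin with the effect of one update.

\begin{lemma}[One update]\label{lem:step}
Let $(\la,d)$ be admissible, and put $u=\eta d$, $A=1+(1-\la)u$ and $B=1-\la u$.
\begin{enumerate}
\item[(i)] $A,B>0$, $h_d(\la)\in(0,1)$, and $\ell(h_d(\la))-\ell(\la)=\ln(A/B)$.
\item[(ii)] The logit slope of $h_d$ at $\la$ is $1+v(\la)u^2/(AB)$. In particular, $h_d'(\la)>0$.
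\item[(iii)] If $|u|<1$, then $\ln(1+u)\le\ln(A/B)\le-\ln(1-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Admissibility and \eqref{eq:live} give $A,B>0$. We have $h_d(\la)=\la A$ and $1-h_d(\la)=(1-\la)B$, which proves (i) and gives $v(h_d(\la))=v(\la)AB$. Part (ii) follows from $h_d'(\la)=1+(1-2\la)u=AB+v(\la)u^2$. For (iii), note that $A/B=1+u+\la u^2/B$ and $B/A=1-u+(1-\la)u^2/A$.
\end{proof}

The next lemma is a small refinement of the attracting range in \cite{Braga}.

\begin{lemma}[Attracting range]\label{lem:range}
The interval $I=[\la^*-\eta w\,v(\la^*),\ \la^*+\eta\,v(\la^*)]$ lies in $(0,1)$. No admissible sequence leaves $I$, and every orbit enters $I$ in finite time.
\end{lemma}

\begin{proof}
The endpoints are $h_{-w}(c)$ and $h_1(c)$, so they lie in $(0,1)$. If $d>0$, then $\la\le c$ and $\la<h_d(\la)\le h_1(\la)\le h_1(c)$ by Lemma~\ref{lem:step}(ii). If $d<0$, then likewise $h_{-w}(c)\le h_d(\la)<\la$. This proves invariance and shows that an orbit which never enters $I$ is monotone. A monotone orbit converges to a zero of $\Delta$, hence to $c$, which is interior to $I$.
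\end{proof}

\begin{definition}[Steepness]
A market has \emph{steepness at most $L$}, where $L>0$, if $|\Delta(\la)|\le L|\la-\la^*|$ for all $\la\in I$. We put $\kappa=\eta L\,v(\la^*)$.
\end{definition}

Since $I$ lies in the range used in \eqref{eq:old}, the markets covered by \eqref{eq:old} have steepness at most $L_0$. The \emph{steepest market} is given on $I$ by
\[
\Delta_L(\la)=\max\{-w,\ \min\{1,\ L(\la^*-\la)\}\},
\]
and is continued linearly to the values $1$ and $-w$ at $0$ and $1$. Let $H:I\to I$ be its update map. It is piecewise polynomial and finite-to-one. The intervals $H^t(I)$ are compact and nested, so
\[
J=[\la_-,\la_+]=\bigcap_{t\ge0}H^t(I)
\]
contains $\la^*$ and satisfies $H(J)=J$. It depends only on $\eta,w,\la^*$ and $L$.

\begin{lemma}[Comparison]\label{lem:compare}
In a market of steepness at most $L$, all limit points of every orbit lie in $J$.
\end{lemma}

\begin{proof}
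The set $\Omega\subseteq I$ of limit points is compact and satisfies $h(\Omega)=\Omega$. Let $a=\min\Omega$ and $b=\max\Omega$. Updates point towards $c$, so $a\le c\le b$. If $b>c$, write $b=h(x)$ with $x\in\Omega$. Necessarily $x<c$, and therefore $H(x)\ge h(x)=b$. Since $H(c)=c$, we get $[c,b]\subseteq H([a,b])$. The same holds for $[a,c]$. Hence $[a,b]\subseteq H^t([a,b])\subseteq H^t(I)$ for all $t$.
\end{proof}

\begin{theorem}[Convergence Threshold]\label{thm:conv}
If $\kappa\le2$, then $J=\{\la^*\}$, so every orbit in every market of steepness at most $L$ converges to $\la^*$. If $\kappa>2$, then $\la_-<\la^*<\la_+$, and only countably many orbits of $H$ converge.
\end{theorem}

\begin{proof}
Suppose $J\ne\{c\}$, say $\la_+>c$. Since $H(J)=J$, we have $\la_+=H(x)$ for some $x\in[\la_-,c)$. Then $\la_-<c$, so $\la_-=H(y)$ for some $y\in(c,\la_+]$. In particular,
\begin{equation}\label{eq:cross}
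H(x)\ge y\qquad\text{and}\qquad H(y)\le x.
\end{equation}
With $a=c-x$ and $b=y-c$, this gives $\eta La\,v(x)\ge a+b$ and $\eta Lb\,v(y)\ge a+b$. By strict concavity of $v$,
\[
\kappa>\eta L\,\frac{b\,v(x)+a\,v(y)}{a+b}\ge\frac ba+\frac ab\ge2.
\]
Conversely, if $\kappa>2$ then $H'(c)=1-\kappa<-1$. An orbit of $H$ can then converge only by landing on $c$, and only countably many do. Thus $J\neq\{c\}$ by Lemma~\ref{lem:compare}.
\end{proof}

Li--Yorke chaos, as considered in \cite{Braga}, need not affect typical starting points. Slightly above the threshold, however, the steepest market expands distances on all of its branches, and this controls almost every orbit.

\begin{theorem}[Expanding Updates]\label{thm:chaos}
Let $\kappa>2+3\eta W$, $\alpha=\la^*-1/L$ and $\beta=\la^*+w/L$. Then $0<\alpha<\beta<1$. Let $F=G$ be uniform on $[\alpha,\beta]$. On each compact subinterval of $(0,1)$, the absolute logit slope of $h$ at points other than $\alpha,\beta$ is at least some $\Lambda>1$. For Lebesgue-almost every $\la_0$, the orbit has $\alpha$ or $\beta$ as a limit point.
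\end{theorem}

\begin{proof}
We have $1/L=\eta v(c)/\kappa<c$ and $w/L<1-c$. The target function is given by the formula for $\Delta_L$ on all of $[0,1]$. Outside $[\alpha,\beta]$, the map is $h_1$ or $h_{-w}$, and Lemma~\ref{lem:step}(ii) gives expansion. Inside, put $u=\eta L(c-\la)$, so that $|u|\le\eta W$. Then
\[
\eta L\,v(\la)=\kappa-(1-2\la)u+\eta L(c-\la)^2\ge\kappa-|u|.
\]
Hence $-h'(\la)=\eta Lv(\la)-1-(1-2\la)u\ge\kappa-1-2|u|$. Also $v(h(\la))/v(\la)=AB\le1+|u|$. The logit slope is therefore at most $-(\kappa-1-2\eta W)/(1+\eta W)<-1$.

The last claim follows from the standard bounded distortion argument, with all lengths measured in the logit coordinate. Fix $\eps>0$, and take $\Lambda$ for the closed $\eps$-neighbourhood of $I$. Let $E$ consist of the points of $I$ whose orbits stay at distance at least $\eps$ from $\{\alpha,\beta\}$. This set is compact and forward invariant. It contains no interval, since the images of one would grow without bound. By compactness, its complement fills at least a fixed positive fraction of every $\eps$-ball centred in $I$.

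Let $x\in E$. Pulling the open $\eps$-ball about $h^t(x)$ back along the orbit gives an interval $U_t\ni x$ with $|h^j(U_t)|\le2\eps\Lambda^{j-t}$ for $j\le t$. The logarithm of the absolute slope is Lipschitz on each branch in this neighbourhood, so the distortion of $h^t$ on $U_t$ is bounded independently of $t$. A fixed fraction of each $U_t$ thus lies outside $E$. So $E$ has no density point and is null. An orbit that accumulates at neither $\alpha$ nor $\beta$ eventually enters $E$ for some $\eps=1/k$, and preimages of null sets under $h$ are null.
\end{proof}

\section{Performance}\label{sec:performance}

\subsection{Deviations in single blocks}

Put $D^+=\Delta_L(\la_-)$ and $D^-=\Delta_L(\la_+)$. These two numbers are the optimal long-run replacement for \eqref{eq:old}.

\begin{theorem}[Exact Deviations]\label{thm:exact}
Fix $\eta,w,\la^*$ satisfying \eqref{eq:live}, and fix $L>0$. In every market with equilibrium $\la^*$ and steepness at most $L$, every orbit satisfies
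\begin{equation}\label{eq:new}
D^-\le\liminf_{t\to\infty}\Delta(\la_t)\le\limsup_{t\to\infty}\Delta(\la_t)\le D^+.
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] If $\kappa\le2$, then $D^+=D^-=0$. Otherwise $D^-<0<D^+$.
\item[(ii)] If $\kappa>2+3\eta W$, then
\[
D^+=\min\Big\{1,\ w\Big(\eta L\,v\big(\la^*+\tfrac wL\big)-1\Big)\Big\},\qquad
D^-=-\min\Big\{w,\ \eta L\,v\big(\la^*-\tfrac1L\big)-1\Big\},
\]
and almost every orbit of the uniform market in Theorem~\ref{thm:chaos} attains both bounds.
\item[(iii)] For every value of $\kappa$, neither bound can be improved on this class of markets.
\end{enumerate}
\end{theorem}

\begin{proof}
On $I$, the value $\Delta(\la)$ lies between $0$ and $\Delta_L(\la)$. So \eqref{eq:new} follows from Lemma~\ref{lem:compare}, and (i) from Theorem~\ref{thm:conv}.

For (ii), let $h$ be the map of the uniform market, which agrees with $H$ on $I$. It increases up to $\alpha$, decreases on $[\alpha,\beta]$, and increases after $\beta$. Thus $\la_+\le h(\alpha)$ and $\la_-\ge h(\beta)$, so
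\[
\Delta(h(\alpha))\le D^-\qquad\text{and}\qquad D^+\le\Delta(h(\beta))\le1.
\]
The values $\Delta(h(\beta))$ and $\Delta(h(\alpha))$ are the two expressions in (ii). An orbit that accumulates at $\alpha$ also accumulates at $h(\alpha)$. It has $\limsup\Delta(\la_t)=1$ and $\liminf\Delta(\la_t)\le\Delta(h(\alpha))$, which forces equality in both bounds and both formulas. Accumulation at $\beta$ is symmetric, and Theorem~\ref{thm:chaos} completes (ii). Part (iii) is proved in Appendix~\ref{app}.
\end{proof}

To compare with \eqref{eq:old}, take $L=L_0$. Since $J\subseteq I$, we have $|D^\pm|\le W\kappa<\eta(1+w)L_0/4$, so the new bounds are always strictly smaller. If the right-hand side of \eqref{eq:old} is at most $2(1+w)$, then $\kappa\le2$ and the deviation tends to zero. Since $|\Delta|\le W$ trivially, \eqref{eq:old} gives no information about an orbit that fails to converge.

Theorem~\ref{thm:exact} also limits what any guarantee for single blocks can offer. For $w=1$ and $\kappa>2+3\eta$, it gives $D^\pm=\pm1$, the largest values possible. We therefore turn to averages.

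\subsection{Average deviations}

Define the worst long-run averages
\[
M^+(\eta,w,\la^*)=\sup\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\Delta(\la_t),\qquad
M^-(\eta,w,\la^*)=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t<T}\Delta(\la_t),
\]
where the supremum and infimum run over all markets with equilibrium $\la^*$ and all starting points. Our extremal examples come from the following cycles.

\begin{definition}[Saturated cycle]
A \emph{saturated cycle} is a periodic admissible sequence with $\la_0=\la_k=\la^*$ and $d_0\in(-w,0)$, such that $\la_i\ne\la^*$ and $d_i\in\{1,-w\}$ for $0<i<k$.
\end{definition}

Such a cycle is not an orbit of any market, since it moves away from $\la^*$. It is, however, a limit of stable orbits.

\begin{lemma}[Realising saturated cycles]\label{lem:realise}
There are saturated cycles with $d_0$ arbitrarily close to $-w$. For every saturated cycle, there are regular markets with equilibrium $\la^*$ having an attracting cycle of the same length whose deviations are arbitrarily close to $d_0,\dots,d_{k-1}$.
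\end{lemma}

\begin{proof}
Let $Q=h_1$ to the left of $c$ and $Q=h_{-w}$ to the right. Take any open interval $U\subset(\min I,c)$. If no image $Q^j(U)$ contained $c$, all these images would be intervals in $I$. Their logit lengths would grow geometrically by Lemma~\ref{lem:step}(ii), which is impossible. So some $\la_1\in U$ reaches $c$, and $d_0=\delta(c,\la_1)$ closes a saturated cycle. Taking $U$ near $\min I$ makes $d_0$ close to $-w$.

Now fix a saturated cycle. Its points are distinct, since $\la_1,\dots,\la_k$ is an orbit of $Q$ up to its first visit to $c$. For $0<i<k$, choose $d_i'\in(-w,1)$ close to $d_i$ and strictly decreasing as a function of the position $\la_i$. Choose $\la_0'=\la_k'$ slightly above $c$. By Lemma~\ref{lem:step}(ii), we can solve $h_{d_i'}(\la_i')=\la_{i+1}'$ for $\la_i'$ near $\la_i$, for $i=k-1,\dots,1$. Put $d_0'=\delta(\la_0',\la_1')$.

For small perturbations the order of the points is unchanged, $\la_0'$ is the first point to the right of $c$, and $d_0'$ is the largest of the negative deviations. The data $(\la_i',d_i')$, together with $(0,1)$, $(c,0)$ and $(1,-w)$, are therefore strictly decreasing. They have a $C^1$ interpolant $\Delta$ with $\Delta'<0$ and with any prescribed negative slope at $\la_0'$. Choose the slope $-h_{d_0'}'(\la_0')/(\eta v(\la_0'))$. Then $h'(\la_0')=0$, so the cycle is attracting.
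\end{proof}

Let $\rho_\pm=(r_\pm-w)/(1+r_\pm)$ be the endpoints in \eqref{eq:r}.

\begin{theorem}[Average Deviations]\label{thm:average}
If $\eta W<1$, then
\[
\sup_{\la^*\in(0,1)}M^+(\eta,w,\la^*)=\rho_+\qquad\text{and}\qquad\inf_{\la^*\in(0,1)}M^-(\eta,w,\la^*)=\rho_-.
\]
Both values are approached by attracting cycles of regular markets.
\end{theorem}

\begin{proof}
The concave function $\ln(1+\eta d)$ lies above its chord on $[-w,1]$. By Lemma~\ref{lem:step}(iii),
\begin{equation}\label{eq:chord}
\ell(\la_{t+1})-\ell(\la_t)\ \ge\ \ln(1+\eta d_t)\ \ge\ \frac{(1+r_+)\ln(1+\eta)}{1+w}\,(d_t-\rho_+).
\end{equation}
The left side has bounded partial sums by Lemma~\ref{lem:range}. Hence $M^+\le\rho_+$.

For sharpness, let $c\to0$ with $\eta,w$ fixed, and take a saturated cycle with $d_0<-w+c$. Since $I\subset(0,2c)$, the first inequality in \eqref{eq:chord} is an equality up to $O(c)$. The second is an equality for $d_t\in\{1,-w\}$, and an equality up to $O(c)$ for $d_0$. Summing over the cycle shows that its average deviation is $\rho_++O(c)$. Now apply Lemma~\ref{lem:realise}. Reflection replaces $r_+$ by $1/r_-$ and gives the statements about $M^-$.
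\end{proof}

For fixed $w$ we have $\rho_\pm=\pm\eta w/2+O(\eta^2)$. For example, with $w=1$ and $\eta=1/8$, single deviations can keep returning to $\pm1$, while the long-run average is at most $0.0627$ in absolute value.

\subsection{Dependence on the equilibrium and the target}

The extremal markets above have equilibria near $0$ or $1$. At a fixed equilibrium the worst case has more structure. Recall that $R$ is given by \eqref{eq:R} if $w=p/q$ in lowest terms, and that $R=0$ if $w$ is irrational.

\begin{theorem}[Average Deviations at a Given Equilibrium]\label{thm:second}
Fix $w>0$ and $\la^*\in(0,1)$, put $\sigma=1-2\la^*$, and let $\eta\to0$.
\begin{enumerate}
\item[(i)] If $\la^*<1/2$, then $M^-=0$ for all small $\eta$, and
\[
M^+=\frac{\sigma w}{2}\eta+\Big(\frac{w(w-1)}{12}+\frac{w(w+1)}4R\Big)\eta^2+o(\eta^2).
\]
\item[(ii)] If $\la^*>1/2$, then $M^+=0$ for all small $\eta$, and
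\[
M^-=\frac{\sigma w}{2}\eta+\Big(\frac{w(w-1)}{12}-\frac{w(w+1)}4R\Big)\eta^2+o(\eta^2).
\]
\item[(iii)] If $\la^*=1/2$, then $M^\pm=O(\eta^2)$.
\end{enumerate}
The expansions in (i) and (ii) are attained, up to $o(\eta^2)$, by attracting cycles of regular markets.
\end{theorem}

The proof is in Appendix~\ref{app}. Informally, the term $R$ arises as follows. For $\la^*<1/2$, the average is largest when the updates are full-sized and take place at low rates. After rescaling, full updates approximate a rotation with steps $1$ and $-w$. If $w$ is irrational, the orbit equidistributes and the market has no control over its mean position. If $w=p/q$, the orbit follows a grid of $p+q$ points that drifts slowly downwards. The market can hold this grid in its lowest position by shortening one update per period. The two terms in \eqref{eq:R} are the gain and the cost of doing so.

\section{Robustness of Findings}\label{sec:robust}

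The bounds of Theorem~\ref{thm:average} do not need a stationary market. Let $m_t\in[0,1]$ be the MEV in block $t$, normalised by an upper bound, and let $(F_t,G_t)$ be the market in that block, with target function $\Delta_t$. Both may depend arbitrarily on the past. The update becomes $\la_{t+1}=\la_t+\eta m_tv(\la_t)\Delta_t(\la_t)$.

\begin{theorem}[Changing Markets]\label{thm:robust}
Suppose that $\eta W<1$ and that all equilibria lie in a compact interval $K\subset(0,1)$. There is a constant $C=C(\eta,w,K,\la_0)$ such that, for every $T$,
\begin{gather*}
\rho_-\sum_{t<T}m_t-C\ \le\ \sum_{t<T}m_t\Delta_t(\la_t)\ \le\ \rho_+\sum_{t<T}m_t+C,\\
r_-\sum_{t<T}m_tG_t(\la_t)-C\ \le\ \sum_{t<T}m_t\bar F_t(\la_t)\ \le\ r_+\sum_{t<T}m_tG_t(\la_t)+C.
\end{gather*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:step}(iii), $\ell(\la_t)$ has bounded increments. Outside $K$ any move points towards $K$, so $\ell(\la_t)$ is bounded. The partial sums of $\ln(1+\eta m_t\Delta_t(\la_t))$ are therefore bounded above. The first upper bound follows from $\ln(1+\eta md)\ge m\ln(1+\eta d)$ and the chord in \eqref{eq:chord}. For the second, use
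\[
\ln(1+\eta X-\eta wY)\ge X\ln(1+\eta)+Y\ln(1-\eta w)=(X-r_+Y)\ln(1+\eta)
\]
with $X=m_t\bar F_t(\la_t)$ and $Y=m_tG_t(\la_t)$. This inequality holds at the four corners of $[0,1]^2$, and hence on the whole square by concavity. The lower bounds follow by reflection.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph*{Choosing the intensity}
A designer who knows a steepness bound $L$ can ensure convergence by imposing \eqref{eq:live} and $\eta L\le8$. Without such a bound, no fixed intensity ensures convergence. Theorem~\ref{thm:average} then identifies exactly which intensities below $1/W$ meet a given tolerance for the average deviation. Theorem~\ref{thm:robust} also bounds the MEV-weighted participation ratio itself: its limit points lie in $[r_-,r_+]$ whenever total weighted producer participation diverges.

\paragraph*{Connection to exponential updates}
The average deviation is a discretisation effect. Under the rule $\ell(\la_{t+1})=\ell(\la_t)+\eta\Delta(\la_t)$, deviations telescope and their average tends to zero, as is known for exponential weights \cite{Chotibut} and exponential EIP-1559 \cite{Leonardos}. Theorems~\ref{thm:average} and~\ref{thm:second} measure the cost of using the polynomial rule instead.

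\section{Conclusion}\label{sec:conclusion}

Under the liveness condition, we have determined the optimal asymptotic form of the Bounded Deviations theorem for a given steepness. For $\eta\max\{1,w\}<1$, we have also found the optimal distribution-free bounds on the average deviation. At a fixed equilibrium our answer for the average is asymptotic in $\eta$, and we do not claim that its error term is uniform in $w$. The exact value at finite $\eta$, and the second-order coefficient at $\la^*=1/2$, remain open.

\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(iii)]
There is nothing to prove for $\kappa\le2$. Let $\kappa>2$, and take $x<c<y$ in $J$ with $H(x)=\la_+$ and $H(y)=\la_-$, as in the proof of Theorem~\ref{thm:conv}. If both inequalities in \eqref{eq:cross} are equalities, then $\{\la_-,\la_+\}$ is a cycle of $H$ and attains both bounds. Assume from now on that at least one is strict.

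\medskip\noindent\emph{Step 1: no orbit of $H$ stays in $(x,y)\setminus\{c\}$.}
To the left of $c-1/L$, the map $H=h_1$ is strictly increasing. Since $x$ maximises $H$ on $J$, we have $x\ge c-1/L$. Likewise $y\le c+w/L$. On $[x,y]$, therefore,
\[
H(\la)-c=\gamma(\la)(c-\la),\qquad \gamma=\eta Lv-1.
\]
The function $\gamma$ is concave and is positive at $x$ and $y$, so $1/\gamma$ is positive and convex on $[x,y]$. Also $\gamma(c)=\kappa-1$. Define a positive function $V$ by
\[
V(\la)=\frac1{c-\la}-\frac1{c-x}\ \text{ on }(x,c),\qquad V(\la)=\frac1{\la-c}-\frac1{y-c}\ \text{ on }(c,y).
\]
For $\la=sx+(1-s)c$ with $0<s<1$, convexity and $H(x)\ge y$ give
\[
\frac1{H(\la)-c}\le\frac1{s(c-x)}\Big(\frac s{\gamma(x)}+\frac{1-s}{\kappa-1}\Big)\le\frac1{y-c}+\frac{V(\la)}{\kappa-1}.
\]
The symmetric inequality holds on $(c,y)$. An orbit staying in $(x,y)\setminus\{c\}$ would thus alternate sides and satisfy $V(\la_{t+1})\le V(\la_t)/(\kappa-1)$. Its two halves would converge to $x$ and $y$. This forces $H(x)=y$ and $H(y)=x$, contrary to our assumption.

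\medskip\noindent\emph{Step 2: truncation.}
Choose $x'\in(x,c)$ close to $x$ whose $H$-orbit avoids $c$; this excludes only countably many points. Put $\mu=H(x')>c$ and $y'=\min\{y,\mu\}$. For $x'$ close enough to $x$ we have $H(y')<x'$. Indeed, if $H(y)<x$ this follows by continuity. Otherwise $H(x)>y$, so $y'=y$ and $H(y')=x$. On $I$, define
\[
\tilde\Delta(\la)=\begin{cases}
\min\{\Delta_L(\la),\ \delta(\la,y')\},& x'<\la\le c,\\
\max\{\Delta_L(\la),\ \delta(\la,x')\},& c\le\la<\mu,\\
\Delta_L(\la),&\text{otherwise.}
\end{cases}
\]
This function may have jumps. It is nonincreasing, vanishes only at $c$, and satisfies $|\tilde\Delta|\le|\Delta_L|$. Its update map $\tilde H$ equals $\min\{H,y'\}$, $\max\{H,x'\}$ and $H$ in the three cases. In particular $\tilde H(x')=\mu$, and either $y'=\mu$ or $\tilde H(y')=x'$. Consider the $\tilde H$-orbit of $\mu$.

Suppose first that it meets $\{x',y'\}$ at a positive time. Then $\mu$ is periodic, and its cycle has points on both sides of $c$. Interpolate $\tilde\Delta$ linearly between the points of the cycle and $c$. Extend by constants to the ends of $I$, and then linearly to the values $1$ and $-w$ at $0$ and $1$. The result is a market of steepness at most $L$ with the same cycle, along which $\liminf\Delta(\la_t)\le\Delta_L(\mu)$.

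Otherwise no step is truncated, so the orbit is an orbit of $H$, and it avoids $c$. Suppose that it eventually stays below $\mu$. It cannot remain below $x'$, since a monotone orbit converges to $c$. From $(x',\mu)$ it cannot fall to $x'$ or lower. It cannot remain in $(y',\mu)$ either, so it enters $(x',y')$, which it cannot leave. This contradicts Step~1. Hence $\la_t\ge\mu$ infinitely often, and $\liminf\Delta(\la_t)\le\Delta_L(\mu)$ in the steepest market itself.

As $x'\to x$, we have $\Delta_L(\mu)\to\Delta_L(\la_+)=D^-$. Reflection, with $L$ replaced by $L/w$, gives the claim for $D^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Reflection gives $M^\mp(\eta,w,c)=-wM^\pm(\eta w,1/w,1-c)$ and preserves $R$, so (ii) follows from (i). If $c<1/2$ and $\eta$ is small, then $\ell$ is concave on $I$. Hence
\[
\ell(\la_{t+1})-\ell(\la_t)\le\ell'(\la_t)(\la_{t+1}-\la_t)=\eta\Delta(\la_t)
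\]
on $I$, which gives $M^-\ge0$. The fixed point gives equality. It remains to prove (iii) and the expansion in (i). Implied constants below depend only on $w$ and $c$, unless a subscript says otherwise. In particular, all estimates are uniform over the sequences considered.

\medskip\noindent\emph{Step 1: expansion of the average.}
Take any admissible sequence in $I$. Choose horizons $T_j\to\infty$ along which the average of $d_t$ converges; for the bound on $M^+$, choose them to realise the upper limit. For a bounded sequence $a_t$, let $\av a$ be the limit of $T_j^{-1}\sum_{t<T_j}a_t$ along a fixed free ultrafilter. This mean is linear and monotone, and $\av{a_{t+1}-a_t}=0$.

Put $v_*=v(c)$ and $z_t=(\ell(\la_t)-\ell(c))/\eta$. Then $-w-O(\eta)\le z_t\le1+O(\eta)$ and $\la_t=c+\eta v_*z_t+O(\eta^2)$. Taylor expansion in Lemma~\ref{lem:step}(i) gives
\[
\ln(A/B)=u-\tfrac12(1-2\la)u^2+\tfrac13(1-3v(\la))u^3+O(u^4).
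\]
Thus, for any update with $z_t,d_t=O(1)$,
\begin{equation}\label{eq:z}
z_{t+1}-z_t=d_t-\frac{\sigma\eta}2d_t^2+\eta^2\Big(v_*z_td_t^2+\frac{1-3v_*}3d_t^3\Big)+O(\eta^3).
\end{equation}
Define the shortfall of an update, and the downward displacement of the sequence, by
\[
e_t=(1-d_t)(w+d_t)\ge0,\qquad \zeta=\frac{1-w}2-\av z.
\]
Note that $d_t^2=w+(1-w)d_t-e_t$. Averaging \eqref{eq:z} gives first $\av d=O(\eta)$ and then
\[
\av d=\frac{\sigma\eta}2\big(w-\av e\big)+O(\eta^2).
\]
For $\sigma=0$ this proves (iii). Let $\sigma>0$ from now on. If $C_0$ is a large enough constant, every sequence with $\av e>C_0\eta$ satisfies $\av d\le\frac{\sigma w}2\eta+\frac{w(w-1)}{12}\eta^2$. Fix such a $C_0>(1+w)\sigma w$, and assume $\av e\le C_0\eta$. Then
\[
\av{d^2}=w+\frac{(1-w)\sigma w}2\eta-\av e+O(\eta^2),\qquad \av{d^3}=w(1-w)+O(\eta).
\]
From $\av{z_{t+1}^2-z_t^2}=0$ we get $\av{zd}=-w/2+O(\eta)$. Therefore
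\[
\av{zd^2}=w\av z+(1-w)\av{zd}-\av{ze}=-w\zeta+O(\eta).
\]
Substitute these into the average of \eqref{eq:z}. Since $\sigma^2=1-4v_*$, we have $\sigma^2/4-(1-3v_*)/3=-1/12$, and we obtain
\begin{equation}\label{eq:master}
\av d=\frac{\sigma w}2\eta+\frac{w(w-1)}{12}\eta^2+v_*w\,\zeta\,\eta^2-\frac{\sigma\eta}2\av e+O(\eta^3).
\end{equation}

\medskip\noindent\emph{Step 2: displacement requires shortfall.}
We claim that
\begin{equation}\label{eq:key}
|\zeta|\le\xi+o(1),\qquad
\xi=\begin{cases}0,& w\text{ irrational},\\[2pt]
\min\Big\{\dfrac1{2q},\ \dfrac{\av e}{n\sigma w\eta}\Big\},& w=p/q\text{ in lowest terms},\ n=p+q.\end{cases}
\end{equation}
Let $P=1+w$, and let $S$ be the $P$-periodic function that equals $\frac{1-w}2-z$ on $[-w,1)$. It has mean zero. It is at least $\frac{1-w}2-z$ for $z\ge-w$, and at most $\frac{1-w}2-z$ for $z<1$. For fixed $\eps>0$, define the smoothings
\[
S^\pm(z)=\frac1\eps\int_\eps^{2\eps}S(z\pm s)\,ds.
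\]
They are Lipschitz and $P$-periodic, and have mean zero. For small $\eta$ we have $z_t\in(-w-\eps,1+\eps)$, so
\[
\av{S^-(z)}-2\eps\le\zeta\le\av{S^+(z)}+2\eps.
\]
As $\eps$ is arbitrary, it suffices to prove $|\av{\varphi(z)}|\le\xi+o(1)$ for $\varphi\in\{S^+,S^-\}$ with $\eps$ fixed.

The distance from $d_t$ to $\{1,-w\}$ is at most $2e_t/P$. Hence $z_{t+1}\equiv z_t+1+O(e_t+\eta)$ modulo $P$. Applying this to the translates of $\varphi$ gives, for each fixed $N$,
\[
\av{\varphi(z)}=\av{\varphi_N(z)}+O_{\eps,N}(\eta),\qquad \varphi_N(z)=\frac1N\sum_{k=0}^{N-1}\varphi(z+k).
\]
If $w$ is irrational, then $\varphi_N\to0$ uniformly as $N\to\infty$, by uniform equidistribution of an irrational rotation. This proves the claim in that case.

Let $w=p/q$ and take $N=n$. Modulo $P=n/q$, the integers $0,\dots,n-1$ run through all multiples of $1/q$. Writing $\theta(z)\in[0,1/q)$ for $z$ modulo $1/q$, we get
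\[
\frac1n\sum_{k=0}^{n-1}S(z+k)=\frac1{2q}-\theta(z).
\]
The function $\varphi_n$ is the corresponding smoothing of this sawtooth. So it is $1/q$-periodic and $|\varphi_n|\le1/(2q)$, which is the first bound in the minimum.

For the second bound, note that the sawtooth is almost everywhere the derivative of
\[
\Psi(z)=\tfrac12\theta(z)\big(1/q-\theta(z)\big).
\]
This is an increasing concave function of the distance from $z$ to $\frac1q\mathbb Z$, and it vanishes at distance zero. It is therefore even and subadditive, so $|\Psi(z+d)-\Psi(z)|\le\Psi(d)$. Let $s$ be the distance from $d_t$ to $\frac1q\mathbb Z$. The numbers $1-d_t$ and $w+d_t$ are at least $s$ and sum to $n/q$. Hence
\[
e_t\ge s(n/q-s)\ge ns(1/q-s)=2n\Psi(d_t).
\]
Let $\Phi$ be the smoothing of $\Psi$ with $\Phi'=\varphi_n$. It follows that $|\Phi(z+d_t)-\Phi(z)|\le e_t/(2n)$ for all $z$. Since $\varphi_n$ is Lipschitz, \eqref{eq:z} now gives
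\[
\Big|\Phi(z_{t+1})-\Phi(z_t)+\frac{\sigma\eta}2d_t^2\varphi_n(z_t)\Big|\le\frac{e_t}{2n}+O_\eps(\eta^2).
\]
Averaging yields $|\av{d^2\varphi_n(z)}|\le\av e/(n\sigma\eta)+O_\eps(\eta)$.

Finally, periodicity gives $\varphi_n(z_{t+1})=\varphi_n(z_t)+O_\eps(e_t+\eta)$. Thus
\[
z_{t+1}\varphi_n(z_{t+1})-z_t\varphi_n(z_t)=d_t\varphi_n(z_t)+O_\eps(e_t+\eta),
\]
and so $\av{d\,\varphi_n(z)}=O_\eps(\eta)$. The identity for $d_t^2$ then gives $\av{d^2\varphi_n(z)}=w\av{\varphi_n(z)}+O_\eps(\eta)$. This proves the second bound, and with it \eqref{eq:key}.

\medskip\noindent\emph{Step 3: the upper bound.}
For irrational $w$, the upper bound follows at once from \eqref{eq:master} and \eqref{eq:key}. For $w=p/q$, use $\av e\ge n\sigma w\eta\,\xi$ and $0\le\xi\le1/(2q)$ to get
\[
v_*w\zeta\eta^2-\frac{\sigma\eta}2\av e\ \le\ w\xi\Big(v_*-\frac{n\sigma^2}2\Big)\eta^2+o(\eta^2)\ \le\ \frac{w(1+w)}4R\,\eta^2+o(\eta^2).
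\]
By Lemma~\ref{lem:range}, this bounds $M^+$.

\medskip\noindent\emph{Step 4: matching cycles.}
By Lemma~\ref{lem:realise}, it suffices to find saturated cycles with the required averages. If $R=0$, take one with $d_0<-w+\eta^2$. Then $\av e=O(\eta^2)$, so $\zeta=o(1)$ by \eqref{eq:key}, and \eqref{eq:master} gives the claimed value.

If $R>0$, then $w=p/q$. Start at $\bar z_0=0$, subtracting $w$ at nonnegative points and adding $1$ at negative points. This sequence has period $n$ and visits each $j/q$ with $-p\le j<q$ once per period. For $0<i<n$, put $d_i=\bar z_{i+1}-\bar z_i$. For small $\eta$, each $h_{d_i}$ is a bijection of $(0,1)$ that shifts $z$ by $d_i+O(\eta)$. Put $\la_0=\la_n=c$, define $\la_i=h_{d_i}^{-1}(\la_{i+1})$ for $i=n-1,\dots,1$, and let $d_0=\delta(c,\la_1)$.

Then $z_i=\bar z_i+O(\eta)$. So for $0<i<n$ the pair $(\la_i,d_i)$ is admissible and $\la_i\neq c$. Also $d_0=-w+O(\eta)$. We have $\sum_{0<i<n}d_i=w$ and $\sum_{0\le i<n}d_i^2=p+qw^2+O(\eta)=nw+O(\eta)$. Summing \eqref{eq:z} over the cycle gives
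\[
d_0+w=\frac{n\sigma w}2\eta+O(\eta^2)>0.
\]
The cycle is therefore saturated. It satisfies
\[
\av e=\frac{(1+w)\sigma w}2\eta+O(\eta^2),\qquad
\zeta=\frac{1-w}2-\frac{q-1-p}{2q}+O(\eta)=\frac1{2q}+O(\eta).
\]
The terms of \eqref{eq:master} involving $\zeta$ and $\av e$ thus add up to
\[
\Big(\frac{v_*w}{2q}-\frac{\sigma^2w(1+w)}4\Big)\eta^2+O(\eta^3)=\frac{w(1+w)}4R\,\eta^2+O(\eta^3),
\]
which matches Step~3.
\end{proof}

\end{document}
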